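# On the Uniqueness of Solutions for Complementarity Problems with Vanishing Principal Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give local conditions under which a Nonlinear or Mixed Complementarity Problem (NCP, MCP) has exactly one solution. The defining function $F$ is continuous, is Lipschitz near the solutions, and satisfies a boundary condition that is automatic on a bounded box. At a solution with $k$ degenerate indices, the theorem of Simsek, Ozdaglar and Acemoglu requires $2^k$ principal minors of the Jacobian to be positive. For smooth $F$, we show that it suffices for the minor of the non-binding indices to be positive at each solution and nonnegative at certain nearby points. For the NCP, these are the points $x$ with $F_i(x)<0$ whenever $x_i>0$. The minor may even vanish at a solution, provided that nearby on the same face it is positive almost everywhere and the inverse of its matrix is $o(1/\text{residual})$. This growth condition cannot be relaxed to $O(1/\text{residual})$. For an arbitrary closed convex set, assuming degree one and an almost everywhere positive Jacobian determinant of the normal map near its zeros, we bound the diameter of the solution set with the optimal constant.

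## 1 Introduction

Let $M=\{x\in\mathbb R^n \mid a_i\le x_i\le b_i \text{ for all } i\}$, where $-\infty\le a_i<b_i\le+\infty$, and let $F:M\to\mathbb R^n$ be continuous. A vector $x\in M$ solves the *mixed complementarity problem* if, for every $i$,

$$F_i(x)\ge0 \text{ when } x_i=a_i,\qquad F_i(x)=0 \text{ when } a_i<x_i<b_i,\qquad F_i(x)\le0 \text{ when } x_i=b_i .$$

We write $\mathrm{MCP}(F,M)$ for the solution set. The choice $M=\mathbb R^n_+$ gives the *nonlinear complementarity problem*, with solution set $\mathrm{NCP}(F)$. Both are instances of the variational inequality over a nonempty closed convex set $K$, whose solution set is

$$\mathrm{VI}(F,K)=\{x\in K \mid (y-x)^TF(x)\ge0 \text{ for all } y\in K\}.$$

One approach to uniqueness imposes conditions on the whole domain. Mas-Colell [13] assumes positive Jacobian determinants along all faces of a compact polyhedron. The theory of $P_0$-functions allows minors to vanish and gives connectedness of bounded solution sets (Facchinei [3], Gowda–Sznajder [7]). For smooth $F$, it requires every principal minor to be nonnegative at every point.

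A second approach shows that each solution is isolated with positive index, and then adds the indices. Saigal–Simon [16] and Kolstad–Mathiesen [10] did this under strict complementarity. Simsek–Ozdaglar–Acemoglu [17] replaced strict complementarity by a partial P-matrix condition. In [18] they treated nonsingular solutions with a locally injective normal map, over convex sets given by finitely many inequalities. The index can also be computed from the linearized problem when its solution is isolated (Gowda–Pang [6], Facchinei–Pang [4]). Related local invertibility results cover semismooth maps with nonsingular limiting Jacobians (Pang–Sun–Sun [14], Gowda [5]) and problems with the Aubin property over $C^2$-cone reducible sets (Ma–Sun [11]). All of these local tests require some form of first-order regularity at the solution.

In this paper we dispense with that regularity. Theorems 2 and 3 contain the two main theorems of [17] and weaken their hypotheses in three ways:

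- The minors involving degenerate indices need only be nonnegative. For the NCP they are tested only at points with $F_i(x)<0$ for all $i$ such that $x_i>0$.
- The remaining minor may vanish at the solution, subject to positivity almost everywhere nearby and a sharp growth condition.
- $F$ need only be Lipschitz near the solutions.

Our conditions concern arbitrarily small neighborhoods of the solutions. Weak inequalities at the solutions alone would not suffice (Example 2). The conditions do not by themselves make a solution isolated (Example 3), so finiteness of the solution set has to be proved globally. Theorem 4 gives a quantitative result for arbitrary closed convex sets.

Several ingredients come from earlier work. We use Robinson's normal map [15] and perturbation by a positive vector, as in Karamardian [9]. Combining degree one, a positive Jacobian determinant and the Piola identity to obtain invertibility is an idea of Ball [1], who also showed that such maps can collapse a segment. Proposition 1 is a form of the path lifting property for maps of bounded length distortion (Martio–Väisälä [12]), for which we give a direct proof. Kangasniemi–Onninen–Zhu [8] obtain openness at a single value from integral distortion conditions. Their conditions force the zeros of a nonconstant map to be isolated, so they do not cover Proposition 2.

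Section 2 states the results. Section 3 develops the properties of Lipschitz maps that we need, Section 4 proves the theorems, and Section 5 contains examples.

We use Euclidean vector norms and the induced matrix norms. The open ball is $B(x,\delta)$, the Jacobian matrix is $\nabla f$, and $\mathrm{Id}$ is the identity matrix. For an index set $J$, $x|_J$ and $A|_J$ denote the subvector and the principal submatrix. The empty matrix has determinant 1. For $x\in M$, put

$$I(x)=\{i \mid a_i<x_i<b_i\},\qquad I^F(x)=\{i \mid F_i(x)=0\}.$$

The *face* of $x$ is the relatively open set

$$\Phi(x)=\{y\in M \mid I(y)=I(x),\ y_i=x_i \text{ for } i\notin I(x)\}.$$

The *face Jacobian* $D(x)$ is the Jacobian at $x$ of the map $y|_{I(x)}\mapsto F(y)|_{I(x)}$, $y\in\Phi(x)$. For differentiable $F$ it equals $\nabla F(x)|_{I(x)}$. For points of $M$, "almost every" (a.e.) refers to Lebesgue measure on each face separately. By Rademacher's theorem, $D(x)$ exists a.e. wherever $F$ is Lipschitz.

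## 2 Uniqueness Results

### 2.1 The NCP

We begin with the result of [17]. We call $F$ continuously differentiable near $x^*$ if it agrees near $x^*$ with a $C^1$ function on an open subset of $\mathbb R^n$.

**Assumption WBC (Weak Boundary Condition):** For some compact $C\subset\mathbb R^n_+$, every $x\in\mathbb R^n_+\setminus C$ admits $y\in C$ and an index $i$ with $(y_i-x_i)F_i(x)<0$.

**Assumption SND (Strong Non-degeneracy):** Near each solution $x^*$, $F$ is continuously differentiable, and $\det(\nabla F(x^*)|_J)>0$ whenever $I(x^*)\subset J\subset I^F(x^*)$.

**Theorem 1** ([17, Theorems 2 and 4]) Let $F$ be continuous and satisfy SND. If $M$ is bounded, or if $M=\mathbb R^n_+$ and WBC holds, then there is exactly one solution.

We replace SND by two assumptions. The first is stated for any box $M$.

**Assumption WND (Weak Non-degeneracy):** Near each solution $x^*$, $F$ is Lipschitz. If $I=I(x^*)$ is nonempty, then $x^*$ has a neighborhood $V$ in its face $\Phi(x^*)$ such that:

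(a) $\det D(x)>0$ for a.e. $x\in V$;

(b) for every $\varepsilon>0$ there is $r>0$ such that

$$\|F(x)|_I\|\,\|D(x)^{-1}\|\le\varepsilon\qquad\text{for a.e. } x\in V \text{ with } \|F(x)|_I\|<r.$$

For continuously differentiable $F$, the single inequality $\det(\nabla F(x^*)|_{I(x^*)})>0$ implies (a) and (b). This inequality is not needed, however. At the interior solution $0$ of $F(x)=\|x\|^2Ax$, with $\det A>0$, the Jacobian is zero. Yet $\det D(x)=3\|x\|^{2n}\det A$, and the product in (b) is $O(\|x\|)$.

**Assumption NM-NCP (Nonnegative Minors for the NCP):** Each solution has a neighborhood in $\mathbb R^n_+$ in which $\det D(x)\ge0$ for a.e. $x$ satisfying

$$F_i(x)<0\qquad\text{for all } i \text{ with } x_i>0.$$

Every such $x$ sufficiently close to a solution $x^*$ has $I(x^*)\subset I(x)\subset I^F(x^*)$. By continuity, SND therefore implies both WND and NM-NCP. Our main result for the NCP is the following.

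**Theorem 2** Let $F:\mathbb R^n_+\to\mathbb R^n$ be continuous and satisfy WBC, WND and NM-NCP. Then $\mathrm{NCP}(F)$ has exactly one element.

In the smooth case, we can thus keep the one determinant of Kolstad–Mathiesen [10] and replace strict complementarity by a weak inequality.

**Corollary 1** Let $F$ be continuous, continuously differentiable near each solution, and satisfy WBC. Suppose that $\det(\nabla F(x)|_{I(x)})$ is positive at every solution. Suppose also that it is nonnegative at every $x\ge0$ near the solution set with $F_i(x)<0$ for all $i\in I(x)$. Then $\mathrm{NCP}(F)$ has exactly one element.

### 2.2 The MCP

Let $\Pi$ be the Euclidean projection onto a nonempty closed convex set $K$. The *normal map* and its zero set are

$$N(z)=F(\Pi z)+z-\Pi z,\qquad Z=N^{-1}(0).$$

For each $q\in\mathbb R^n$, the map $x\mapsto x-F(x)+q$ is a homeomorphism from $\mathrm{VI}(F-q,K)$ onto $N^{-1}(q)$, with inverse $\Pi$. If $\mathrm{VI}(F,K)$ is bounded, then $Z$ is compact. We then let $\deg(F,K)$ be the Brouwer degree $\deg(N,\Omega,0)$, where $\Omega$ is any bounded open set containing $Z$. It equals 1 if $K$ is bounded, and also for the NCP under WBC (Lemma 3).

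For the box $M$, define the open cone of perturbations

$$\Gamma=\{q\in\mathbb R^n \mid q_i<0 \text{ whenever } b_i=+\infty\}.$$

This is all of $\mathbb R^n$ for a bounded box and the open negative orthant for the NCP.

**Assumption NM-MCP (Nonnegative Minors for the MCP):** Each solution $x^*$ has a neighborhood in $M$ in which $\det D(x)\ge0$ for a.e. $x$ satisfying

$$I(x)\subset I^F(x^*),\qquad F_i(x)<0 \text{ for all } i\in I(x) \text{ with } b_i=+\infty. \tag{1}$$

This assumption also follows from SND. For $M=\mathbb R^n_+$ it coincides with NM-NCP.

**Theorem 3** Let $F:M\to\mathbb R^n$ be continuous and satisfy WND, and let $\mathrm{MCP}(F,M)$ be bounded.

(i) If NM-MCP holds, the number of solutions is at most $\deg(F,M)$. If moreover $\deg(F,M)=1$, in particular if $M$ is bounded, there is exactly one solution.

(ii) Suppose $\deg(F,M)=1$. Then NM-MCP holds if and only if $\mathrm{MCP}(F,M)$ has a neighborhood in $M$ that contains exactly one element of $\mathrm{MCP}(F-q,M)$ for a.e. sufficiently small $q\in\Gamma$.

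By part (ii), NM-MCP cannot be weakened if uniqueness is to survive almost every small perturbation in $\Gamma$. We do not claim that it is necessary for uniqueness at $q=0$ alone.

### 2.3 Arbitrary Closed Convex Sets

For a general set $K$ we impose the conditions on the normal map. No constraint qualification or semismoothness is assumed.

**Theorem 4** Let $K\subset\mathbb R^n$ be nonempty, closed and convex. Let $F:K\to\mathbb R^n$ be continuous, and Lipschitz near each solution. Suppose that $\mathrm{VI}(F,K)$ is bounded, that $\deg(F,K)=1$, and that $\det\nabla N>0$ a.e. in a neighborhood of $Z$. Put

$$\omega=\inf_{W}\ \operatorname*{ess\,sup}_{z\in W}\ \|N(z)\|\,\|\nabla N(z)^{-1}\|,$$

where $W$ ranges over the sufficiently small neighborhoods of $Z$. Then the solution set is nonempty and

$$\operatorname{diam}\mathrm{VI}(F,K)\le\pi\,\omega. \tag{2}$$

In particular, the solution is unique if $\omega=0$. For every finite positive value of $\omega$, equality in (2) is attained by a continuously differentiable NCP with $n=2$.

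Let $\partial_B\Pi(z)$ be the set of limits of $\nabla\Pi(z^k)$ along sequences $z^k\to z$ of points of differentiability.

**Corollary 2** Let $K$ be nonempty, closed and convex. Let $F$ be continuous, and continuously differentiable near each solution, with $\mathrm{VI}(F,K)$ bounded and $\deg(F,K)=1$. Suppose that at each solution $x^*$,

$$\det(\nabla F(x^*)P+\mathrm{Id}-P)>0\qquad\text{for all } P\in\partial_B\Pi(x^*-F(x^*)).$$

Then there is exactly one solution.

For a box, these determinants are precisely the minors in SND.

## 3 Lipschitz Maps and Their Covering Properties

In this section $U\subset\mathbb R^m$ is bounded and open, and $f:\overline U\to\mathbb R^m$ is Lipschitz. We use the standard properties of the Brouwer degree [4, Section 2.1] and the area formula [2]:

$$\int_E|\det\nabla f|\,dx=\int_{\mathbb R^m}\#\big(E\cap f^{-1}(q)\big)\,dq\qquad\text{for measurable } E\subset U.$$

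We also use the Piola identity

$$\int_U\nabla u^T(\operatorname{adj}\nabla f)\,v\,dx=0, \tag{3}$$

where $v\in\mathbb R^m$ and $u$ is a real Lipschitz function with compact support in $U$. For smooth maps, (3) says that the columns of the adjugate matrix are divergence free. The Lipschitz case follows by mollification and dominated convergence.

The first lemma is standard.

**Lemma 1** (i) For measurable $E\subset U$, the set $f(E)$ is null if and only if $\det\nabla f=0$ a.e. on $E$.

(ii) Let $\mu=\min_{\partial U}\|f\|>0$. For a.e. $q\in B(0,\mu)$, the set $f^{-1}(q)$ is finite, $\nabla f$ exists and is nonsingular on it, and

$$\deg(f,U,0)=\sum_{x\in f^{-1}(q)}\operatorname{sign}\det\nabla f(x).$$

(iii) Suppose in addition that $G\subset\mathbb R^m$ is open and $\det\nabla f\ge0$ a.e. on $U\cap f^{-1}(G)$. Then a.e. $q\in G\cap B(0,\mu)$ has exactly $\deg(f,U,0)$ preimages.

**Proof.** Part (i) follows from the area formula. By (i), the points where $\nabla f$ is undefined or singular have a null image. If $q\in B(0,\mu)$ lies outside this image, each preimage $x$ is isolated and has index $\operatorname{sign}\det\nabla f(x)$. There are finitely many preimages by compactness, and their indices add up to $\deg(f,U,q)=\deg(f,U,0)$. This proves (ii). For (iii), discard also the image of the null set on which the sign condition fails. **Q.E.D.**

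The next proposition bounds how far a preimage has to move when its value moves along a path.

**Proposition 1** Assume $\det\nabla f>0$ a.e. in $U$. Let $x^0\in U$, and let $\gamma:[0,\ell]\to\mathbb R^m$ be a $C^1$ path with $\gamma(0)=f(x^0)$ and $\|\gamma'\|\le1$. Suppose that, for some $L>0$ and some open set $T\supset\gamma([0,\ell])$:

(a) $\|\nabla f(x)^{-1}\|\le L$ for a.e. $x\in U$ with $f(x)\in T$;

(b) no $x\in\partial U$ with $\|x-x^0\|\le L\ell$ is mapped into $\gamma([0,\ell])$.

Then $f(x)=\gamma(\ell)$ for some $x\in U$ with $\|x-x^0\|\le L\ell$.

**Proof.** For $\delta\ge0$, consider the compact set

$$C_\delta=\{x\in\overline U \mid \|x-x^0\|\le\delta+L\ell,\ \operatorname{dist}(f(x),\gamma([0,\ell]))\le\delta\}.$$

By (b), $C_0\subset U$. Hence, for small $\delta>0$, we have $C_\delta\subset U$, and $T$ contains the closed $\delta$-neighborhood of the path. Choose a smooth $\varphi\ge0$ supported in $B(0,\delta)$ with $\varphi(0)>0$, and define

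$$\psi(t,x)=\max\{0,\ \delta+Lt-\|x-x^0\|\},\qquad \chi(t,x)=\varphi(f(x)-\gamma(t)),$$

$$H(t)=\int_U\psi\,\chi\,\det\nabla f\,dx,\qquad 0\le t\le\ell.$$

The product $\psi\chi$ is Lipschitz in $(t,x)$ and vanishes for $x\notin C_\delta$. Thus $H$ is Lipschitz, and it may be differentiated under the integral sign for a.e. $t$.

Put $w(t,x)=\nabla f(x)^{-1}\gamma'(t)$. Identity (3), with $u=\psi\chi$ and $v=\gamma'(t)$, gives

$$\int_U\nabla_x(\psi\chi)^Tw\,\det\nabla f\,dx=0.$$

The chain rule gives $\partial_t\chi+\nabla_x\chi^Tw=0$ a.e. Adding the vanishing integral to $H'(t)$, we obtain

$$H'(t)=\int_U\chi\,\big(\partial_t\psi+\nabla_x\psi^Tw\big)\det\nabla f\,dx.$$

Almost everywhere, either both derivatives of $\psi$ vanish, or $\partial_t\psi=L$ and $\|\nabla_x\psi\|=1$. By (a), $\|w\|\le L$ a.e. where $\chi\ne0$. Therefore $H'\ge0$ a.e.

Since $\psi\chi$ is positive at $(0,x^0)$, we have $H(0)>0$, and so $H(\ell)>0$. Consequently some $x^\delta\in C_\delta$ satisfies $\|f(x^\delta)-\gamma(\ell)\|\le\delta$. Any limit point of $x^\delta$ as $\delta\downarrow0$ lies in $C_0$ and is mapped to $\gamma(\ell)$. **Q.E.D.**

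Applying this to paths on small spheres shows that $f$ is open at a zero, whether or not that zero is isolated.

**Proposition 2** Assume $\det\nabla f>0$ a.e. in $U$. Assume also that for every $\varepsilon>0$ there is $r>0$ such that $\|f\|\,\|\nabla f^{-1}\|\le\varepsilon$ a.e. where $\|f\|<r$. If $x^*\in U$ and $f(x^*)=0$, then $f$ maps every neighborhood of $x^*$ onto a neighborhood of $0$.

**Proof.** If $m=1$, then $f$ is strictly increasing near $x^*$ and the claim follows. Let $m\ge2$, let $B(x^*,\delta)\subset U$, and fix $0<\varepsilon<\delta/(4\pi)$. Choose $r_0>0$ such that the assumed bound holds a.e. where $\|f\|<2r_0$.

The map $f$ is not identically zero on $B(x^*,\delta/2)$. After decreasing $r_0$, we may therefore assume that $\|f\|$ takes every value in $[0,r_0]$ on that ball.

Let $0<\|q\|=r\le r_0$. Pick $x^0\in B(x^*,\delta/2)$ with $\|f(x^0)\|=r$, and join $f(x^0)$ to $q$ by a great-circle arc of length $\ell\le\pi r$. Apply Proposition 1 on $B(x^*,\delta)$ with

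$$T=\{y \mid r/2<\|y\|<2r\},\qquad L=2\varepsilon/r.$$

Condition (b) of that proposition holds because $L\ell\le2\pi\varepsilon<\delta/2$. Hence $q\in f(B(x^*,\delta))$. **Q.E.D.**

## 4 Proofs of the Uniqueness Results

We treat the MCP first and deduce the NCP result from it.

### 4.1 Proof of Theorem 3

Let $\Phi$ be a face of $M$, and let $J$ be the common value of $I(x)$ on $\Phi$. For $i\notin J$, put $\sigma_i=1$ if $x_i=a_i$ on $\Phi$, and $\sigma_i=-1$ if $x_i=b_i$ on $\Phi$. The *cell* of $\Phi$ is the open set

$$C(\Phi)=\{z \mid a_i<z_i<b_i \text{ for } i\in J;\ \ z_i<a_i \text{ if } \sigma_i=1;\ \ z_i>b_i \text{ if } \sigma_i=-1\}.$$

The finitely many cells cover $\mathbb R^n$ up to a null set. On $C(\Phi)$, the projection $\Pi$ keeps $z|_J$ and replaces the other coordinates by constants. Thus a null subset of $\Phi$ has a null preimage in $C(\Phi)$.

**Lemma 2** (i) Let $z\in C(\Phi)$ and $x=\Pi z$. Then $N(z)|_J=F(x)|_J$. If the restriction of $F$ to $\Phi$ is differentiable at $x$, then $N$ is differentiable at $z$ and $\det\nabla N(z)=\det D(x)$.

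(ii) Let $x\in\Phi$ and $q\in\mathbb R^n$ satisfy $q|_J=F(x)|_J$ and $\sigma_iq_i<\sigma_iF_i(x)$ for $i\notin J$. Then $z=x-F(x)+q$ lies in $C(\Phi)$, and $\Pi z=x$, $N(z)=q$.

**Proof.** On the cell, $N_i(z)=F_i(x)$ for $i\in J$ and $N_i(z)=F_i(x)+z_i-x_i$ for $i\notin J$, where $x$ depends only on $z|_J$. Hence $\nabla N(z)$ is block triangular, with diagonal blocks $D(x)$ and an identity matrix. For (ii), observe that $z|_J=x|_J$ and that $\sigma_i(z_i-x_i)<0$ for $i\notin J$. **Q.E.D.**

**Lemma 3** Let $F$ be continuous on a nonempty closed convex set $K$. If $K$ is bounded, or if $K=\mathbb R^n_+$ and WBC holds, then the solution set is bounded and $\deg(F,K)=1$.

**Proof.** If $K$ is bounded, then $N(z)-z$ is bounded. The linear homotopy from $N$ to the identity therefore has no zeros on a large sphere.

Under WBC we use the truncation of [17]. Choose $c>0$ with $y<c$ componentwise for all $y\in C$. A solution $x$ over either $\mathbb R^n_+$ or $[0,c]$ satisfies $(y_i-x_i)F_i(x)\ge0$ for all $y\in C$ and all $i$, so it belongs to $C$. The two boxes agree near $C$, so the two solution sets coincide. At each solution, $x-F(x)\le x<c$. The two normal maps thus have the same zero set and agree near it. By excision, their degrees are equal. **Q.E.D.**

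**Proof of Theorem 3(i).** *Step 1: the sign of the normal map.* Let $x^*$ be a solution and $z^*=x^*-F(x^*)$. If $i\notin I^F(x^*)$, then $z_i^*\notin[a_i,b_i]$. Hence $I(\Pi z)\subset I^F(x^*)$ for $z$ near $z^*$. If such a $z$ lies in a cell and $N(z)\in\Gamma$, then Lemma 2(i) shows that $x=\Pi z$ satisfies (1).

By NM-MCP, Lemma 2(i) and compactness of $Z$, there is therefore a bounded open set $\Omega\supset Z$ such that $N$ is Lipschitz on $\overline\Omega$ and

$$\det\nabla N\ge0\qquad\text{a.e. on } \Omega\cap N^{-1}(\Gamma). \tag{4}$$

*Step 2: counting the solutions on one face.* Let $\Omega'\subset\Omega$ be open, with no zero of $N$ on its boundary. Let $x^1,\dots,x^k$, $k\ge1$, be distinct solutions on a common face $\Phi$, with $z^j=x^j-F(x^j)\in\Omega'$ for all $j$. We claim that

$$k\le\deg(N,\Omega',0). \tag{5}$$

Fix $t>0$. Choose disjoint neighborhoods $B_j$ of $x^j$ in $\Phi$ on which $\|x-x^j\|<t$ and $\|F(x)-F(x^j)\|<t$. By WND and Proposition 2, there is $r\in(0,t)$ such that $F|_J$ takes every value of norm less than $r$ on each $B_j$. (If $J$ is empty, then $k=1$ and this is trivial.) Define

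$$Q=\{q\in\Gamma \mid \|q|_J\|<r,\ \ -2t<\sigma_iq_i<-t \text{ for } i\notin J\}.$$

This open set is nonempty, because $\sigma_i=1$ whenever $i\notin J$ and $b_i=+\infty$.

Given $q\in Q$, choose $y^j\in B_j$ with $F(y^j)|_J=q|_J$. For $i\notin J$ we have $\sigma_iF_i(x^j)\ge0$, and hence

$$\sigma_iF_i(y^j)>-t>\sigma_iq_i.$$

By Lemma 2(ii), the points $y^j-F(y^j)+q$ are $k$ distinct preimages of $q$ under $N$. Moreover, $\|q\|\le2\sqrt n\,t$, and the $j$th preimage is within $(2+2\sqrt n)t$ of $z^j$.

For small $t$, every $q\in Q$ thus has at least $k$ preimages in $\Omega'$ and satisfies $\|q\|<\min_{\partial\Omega'}\|N\|$. Since $Q$ has positive measure, (4) and Lemma 1(iii) give (5).

*Step 3: adding the indices.* Taking $\Omega'=\Omega$ in (5) shows that each face contains finitely many solutions. Hence $Z$ is finite. Now apply (5) with $k=1$ and with $\Omega'$ a small ball about a point of $Z$. This shows that every zero has index at least 1. The indices add up to $\deg(F,M)$, which proves the bound. If the degree is 1, a solution exists, and so there is exactly one. Lemma 3 covers the case of bounded $M$. **Q.E.D.**

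**Remark.** Conditions (a) and (b) of WND were used only to obtain the conclusion of Proposition 2 on the face, so any other criterion for that conclusion may replace them. Also, finitely many isolated solutions already known to have positive index, for instance by the tests in [4, 6], may be exempted from both WND and NM-MCP in part (i). It suffices to choose $\overline\Omega$ to avoid the corresponding zeros and to add their indices in Step 3.

**Proof of Theorem 3(ii).** Assume NM-MCP. Let $x^*$ be the unique solution, and take $\Omega$ as in Step 1. Choose a neighborhood $V$ of $x^*$ in $M$ such that $x-F(x)+q\in\Omega$ for all $x\in V$ and all small $q$. As $q\to0$, the preimages of $q$ in $\overline\Omega$ tend to the only zero of $N$, so their projections eventually lie in $V$. For small $q$, the elements of $\mathrm{MCP}(F-q,M)\cap V$ therefore correspond bijectively to the preimages of $q$ in $\Omega$. By (4) and Lemma 1(iii), there is exactly one for a.e. small $q\in\Gamma$.

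Conversely, let $V$ be a neighborhood with the stated property. Choose a bounded open $\Omega\supset Z$ such that $\Pi(\Omega)\subset V$ and $N$ is Lipschitz on $\overline\Omega$. For some $0<\eta<\min_{\partial\Omega}\|N\|$, a.e. $q\in\Gamma\cap B(0,\eta)$ has at most one preimage in $\Omega$. Since the degree is 1, Lemma 1(ii) shows that for a.e. such $q$ the determinant at this preimage is positive. Hence the set

$$E=\{z\in\Omega \mid N(z)\in\Gamma\cap B(0,\eta),\ \det\nabla N(z)<0\}$$

has a null image. By Lemma 1(i), $E$ is null.

Fix a solution $x^*$ and a small $t>0$. Take a neighborhood $V^*$ of $x^*$ in $M$ on which $F$ is Lipschitz, $\|x-x^*\|<t$ and $\|F(x)-F(x^*)\|<t$. Shrink it so that every bound attained in $V^*$ is also attained at $x^*$.

If NM-MCP fails at $x^*$, then some face $\Phi$ contains a set $A\subset V^*$ of positive measure on which (1) holds, the restriction of $F$ to $\Phi$ is differentiable, and $\det D<0$. Consider all points

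$$z=x-F(x)+q,\qquad x\in A,\quad q|_J=F(x)|_J,\quad -2t<\sigma_iq_i<-t\ \ (i\notin J).$$

By (1), $q\in\Gamma$ and $\|q|_J\|<t$. Also $\sigma_iF_i(x)>-t$ for $i\notin J$. For sufficiently small $t$, Lemma 2 therefore places all these points in $E$. But $z|_J=x|_J$, and for fixed $x$ each remaining coordinate of $z$ ranges over an interval of length $t$. By Fubini's theorem, $E$ has positive measure, a contradiction. **Q.E.D.**

### 4.2 Proof of Theorem 2

By Lemma 3, $\mathrm{NCP}(F)$ is bounded and $\deg(F,\mathbb R^n_+)=1$. Since NM-NCP implies NM-MCP for $M=\mathbb R^n_+$, Theorem 3(i) gives exactly one solution. Under the hypotheses of Corollary 1, $\det D$ is positive and $D^{-1}$ is bounded near each solution on its face. Hence WND holds, and the corollary follows as well. **Q.E.D.**

### 4.3 Proof of Theorem 4

Solutions exist because the degree is nonzero. If $n=1$, then $N$ is strictly increasing near each zero. Each zero is then isolated with index 1, so there is only one. We may therefore assume $n\ge2$ and $\omega<\infty$.

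Let $\varepsilon>\omega$. Choose a bounded open $\Omega\supset Z$ such that $N$ is Lipschitz on $\overline\Omega$ and

$$\det\nabla N>0,\qquad \|N\|\,\|\nabla N^{-1}\|\le\varepsilon\qquad\text{a.e. in }\Omega.$$

Put $\mu=\min_{\partial\Omega}\|N\|>0$. By Lemma 1(iii), a.e. $q\in B(0,\mu)$ has exactly one preimage in $\Omega$.

Let $z^1,z^2\in Z$, and take $\delta\in(0,1)$ so small that both balls $B(z^j,\delta)$ lie in $\Omega$. Since $N$ is not identically zero on $B(z^1,\delta)$, there is $r_0\in(0,\mu)$ such that $\|N\|$ takes every value in $[0,r_0]$ on that ball.

By Lemma 1(i), the nonempty open set $\{z\in B(z^2,\delta) \mid \|N(z)\|<r_0\}$ has an image of positive measure. It therefore contains a point $\hat z$ whose image $q$ is nonzero and has no other preimage in $\Omega$.

Put $r=\|q\|$, and choose $z^0\in B(z^1,\delta)$ with $\|N(z^0)\|=r$. Join $N(z^0)$ to $q$ by a great-circle arc of length at most $\pi r$. This arc misses $N(\partial\Omega)$. Proposition 1 applies on $\Omega$ with

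$$T=\{y \mid \|y\|>(1-\delta)r\},\qquad L=\frac{\varepsilon}{(1-\delta)r}.$$

It yields a preimage of $q$ within $\pi\varepsilon/(1-\delta)$ of $z^0$, and this preimage must be $\hat z$. Hence

$$\|z^1-z^2\|\le2\delta+\frac{\pi\varepsilon}{1-\delta}.$$

Let $\delta\downarrow0$ and then $\varepsilon\downarrow\omega$. Since $\mathrm{VI}(F,K)=\Pi(Z)$ and $\Pi$ is nonexpansive, (2) follows. The statement about equality is proved in Example 4. **Q.E.D.**

**Proof of Corollary 2.** Near a point of $Z$, wherever $\Pi$ is differentiable, we have $\|\nabla\Pi\|\le1$ and

$$\nabla N(z)=\nabla F(\Pi z)\nabla\Pi(z)+\mathrm{Id}-\nabla\Pi(z).$$

The determinants of these matrices have a positive lower bound in some neighborhood of that point. Otherwise a convergent subsequence of the matrices $\nabla\Pi(z)$ would contradict the hypothesis. Since $Z$ is compact, $\det\nabla N>0$ a.e. and $\nabla N^{-1}$ is essentially bounded near $Z$. Thus Theorem 4 applies with $\omega=0$. **Q.E.D.**

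## 5 Examples

### 5.1 Examples for Theorem 2

In the first example, the hypotheses are verified without locating the solution.

**Example 1** Let $d_1,\dots,d_n>0$, and let $A$ be a real matrix with $\sum_j|A_{ij}|\le1$ for each $i$. Define

$$F_i(x)=x_i-1+d_ie^{-(Ax)_i}.$$

WBC holds with $C=[0,1]^n$ and $y=0$. Writing $w_i=d_ie^{-(Ax)_i}$, we have $\nabla F(x)=\mathrm{Id}-\operatorname{diag}(w)A$.

If $F_i(x)\le0$ for all $i\in I(x)$, then $w_i\le1-x_i<1$ for these indices. In that case $\mathrm{Id}-D(x)$ has absolute row sums less than 1, so $\det D(x)>0$. This verifies both determinant conditions of Corollary 1. The solution is therefore unique for every such $A$ and $d$.

Now take $n=3$, $d=(1,1,1)$ and $Ax=(x_1,-x_3,-x_2)$. The solution is $0$, with $F(0)=0$, and the earlier tests fail there:

- The first column of $\nabla F(0)$ is zero, so SND fails.
- Every $(t,0,0)$ with $t\ge0$ solves the linearized problem, so its solution is not isolated.
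- At $x=(0,x_2,x_3)$ with $x_2,x_3>0$, we have $\det D(x)=1-e^{x_2+x_3}<0$. Thus $F$ is not a $P_0$-function on any neighborhood of the solution.
- By Lemma 2, $\det\nabla N$ takes both signs arbitrarily near $0$. The normal map is therefore not locally injective, as [18] requires.

The third item also shows that the restriction to points with $F_i(x)<0$ in NM-NCP enlarges the scope of the theorem.

**Example 2** Let $n=1$ and $F(x)=x^2(x-1)$. Then WBC and WND hold, and $\mathrm{NCP}(F)=\{0,1\}$. Since $F'(0)=0$ and $F'(1)=1$, all minors are nonnegative at both solutions. Hence NM-NCP can neither be omitted nor be replaced by nonnegativity of all principal minors at the solutions.

### 5.2 Example for Theorem 3

**Example 3** On $M=\mathbb R^2$, consider the $C^\infty$ function

$$F(x)=e^{-1/x_1^2}\big(\cos(x_2/x_1),\ \sin(x_2/x_1)\big),\qquad F(0,x_2)=0.$$

For $x_1\ne0$, let $R$ be the rotation by the angle $x_2/x_1$. Then

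$$\nabla F=\|F\|\,R\begin{pmatrix}2/x_1^3&0\\-x_2/x_1^2&1/x_1\end{pmatrix},\qquad \|F\|\,\nabla F^{-1}=\begin{pmatrix}x_1^3/2&0\\x_1^2x_2/2&x_1\end{pmatrix}R^T.$$

So $\det\nabla F>0$ off the line $x_1=0$, and $\|F\|\,\|\nabla F^{-1}\|\to0$ as $x_1\to0$, uniformly for bounded $x_2$. Both WND and NM-MCP hold, yet the solution set is the whole line. The local assumptions thus do not imply isolation. By Theorem 3, they do once the solution set is bounded.

### 5.3 Example for Theorem 4

The last example shows that both the constant in (2) and condition (b) of WND are sharp.

**Example 4** Fix $\varepsilon>0$. Let $\Sigma\subset\mathbb R^2_+$ be a horizontal segment of length $\pi\varepsilon$, with midpoint $p$, at distance more than $3\varepsilon$ from both axes. For $x\notin\Sigma$, write

$$\rho=\operatorname{dist}(x,\Sigma),\qquad \nu=\nabla\rho=(\cos\alpha,\sin\alpha),\qquad \tau=(-\sin\alpha,\cos\alpha),$$

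with $\alpha\in[0,2\pi)$. The level curve of $\rho$ through $x$ consists of two segments and two semicircles, and has length $2\pi(\varepsilon+\rho)$. Let $s$ be the counterclockwise arc length from its rightmost point to $x$, and put $\theta=s/(\varepsilon+\rho)$.

We have $s=\alpha\rho+s_0$, where $s_0$ is the length of the straight parts traversed. On each piece of the curve, $\nabla s=\tau+\alpha\nu$ and $|\alpha\varepsilon-s_0|\le\pi\varepsilon/2$. Therefore

$$\nabla\theta=\frac{\tau+(\alpha-\theta)\nu}{\varepsilon+\rho},\qquad |\alpha-\theta|\le\frac{\pi\varepsilon}{2(\varepsilon+\rho)}.$$

The function $\alpha-\theta$ is continuous off $\Sigma$, so $\theta$ is continuously differentiable there modulo $2\pi$. Define

$$F(x)=\rho^2(\cos\theta,\sin\theta)\quad\text{for } x\notin\Sigma,\qquad F=0\quad\text{on }\Sigma.$$

Use the positively oriented orthonormal frame $(\nu,\tau)$ in the domain and the radial and angular frame in the target. In these frames,

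$$\nabla F=\begin{pmatrix}2\rho&0\\[2pt] \dfrac{\rho^2(\alpha-\theta)}{\varepsilon+\rho}&\dfrac{\rho^2}{\varepsilon+\rho}\end{pmatrix},\qquad \|F\|\,\nabla F^{-1}=\begin{pmatrix}\rho/2&0\\ \rho(\theta-\alpha)/2&\varepsilon+\rho\end{pmatrix}.$$

Hence $F$ is continuously differentiable on $\mathbb R^2$, $\det\nabla F>0$ off $\Sigma$, and $\|F\|\,\|\nabla F^{-1}\|\to\varepsilon$ as $\rho\to0$.

For $\rho\ge3\varepsilon$, the angle between $F(x)$ and $\nu$ is at most $\pi/8$. The angle between $x-p$ and $\nu$ is at most $\arcsin(\pi/6)<\pi/4$. Thus $(p-x)^TF(x)<0$, and WBC holds with $C=\{\rho\le3\varepsilon\}$ and $y=p$. By Lemma 3, the degree is 1.

All solutions lie in $C$, which is contained in the interior of the orthant. So $\mathrm{NCP}(F)=\Sigma$, and $N=F$ near $\Sigma$. It follows that

$$\omega=\varepsilon,\qquad \operatorname{diam}\mathrm{NCP}(F)=\pi\omega.$$

Every hypothesis of Theorem 2 holds here except condition (b) of WND, where the product tends to $\varepsilon$ instead of $0$. Since $\varepsilon$ is arbitrary, no positive bound on that product, however small, guarantees uniqueness.
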